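# The Price of Complexity-Based Interpretability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barceló, Monet, Pérez and Subercaseaux proposed to compare classes of models by the complexity of explaining their decisions, and proved that in this sense neural networks are less interpretable than linear models and decision trees. We ask how many predictions of a network must change for this gap to disappear. We show that every network on $n$ Boolean features can be efficiently rewritten, changing each prediction with probability $O(\log n/n)$, so that minimum sufficient reasons and minimum changes are computable exactly, on every instance, in polynomial time. The rewritten networks are at least as interpretable as perceptrons for all four queries of that framework, and strictly more interpretable than decision trees for minimum sufficient reasons. Under a standard assumption on the hardness of Clique, the rate $\log n/n$ is optimal up to a constant factor, whatever class of models one rewrites into. Finding minimum changes and checking sufficient reasons are cheaper: any inverse-polynomial error suffices, and no negligible error does.

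## 1 Introduction

Imagine that a regulator allows a bank to use any classifier for loan applications, provided that the bank can promptly and exactly answer three questions from every applicant:

1. *What is the least number of entries of my form that would have to change to reverse the decision?*
2. *Were these particular entries enough to determine the decision?*
3. *What is a smallest set of entries that determines the decision?*

The bank owns an excellent neural network. Unfortunately, Barceló, Monet, Pérez and Subercaseaux [3] showed that all three questions are intractable for networks, while they take polynomial time for linear models. They made such differences the basis of a formal notion, *c-interpretability*. Switching to a linear model could change almost half of the bank's decisions. So the bank asks a question of its own: *how few decisions must change for the explanations to become tractable?*

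This question tests the stability of c-interpretability. If the notion reflects the way in which a model treats most of its inputs, then making a network interpretable should be expensive. We show that it is cheap, and determine how cheap.

**Our contributions.** We formalize the question in Section 2 and state our theorems in Section 3. The main one says that the price of answering all three questions is a $\Theta(\log n/n)$ fraction of the decisions, where $n$ is the number of features. The upper bound is unconditional and holds for every data distribution. The lower bound assumes that Clique is not fixed-parameter tractable, and applies to every target class of models. If the third question is dropped, the price falls to $n^{-c}$ for any constant $c$, but no further.

A small constant error is easy to achieve. Set the output to $0$ when the Hamming weight of the input is $0$ modulo $q$, and to $1$ when it is $1$ modulo $q$. This affects about a $2/q$ fraction of the inputs, and exhaustive search answers the three questions with $n^{O(q)}$ evaluations. The difficulty is to let the error vanish while the time stays polynomial. For minimum sufficient reasons, we do so by planting a subcube on which the model is constant at *every* input, and ensuring that any larger one is easy to find. Random matrices let all these subcubes share a set of density $O(\log n/n)$.

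Section 4 presents the constructions and the lower bounds. Section 5 gives evidence that unlimited time for rewriting the network would not lower the price. Earlier work is discussed in Section 6. The body contains proof sketches, and the appendix contains complete proofs.

## 2 A framework to price interpretability

**Models and instances.** A *class of models* is a set of strings, each denoting a function $\{0,1\}^n\to\{0,1\}$ for some $n$. We identify an instance $x$ with the set of its ones, and write $x^U$ for $x$ with the features in $U$ flipped. The set $\mathrm{cube}(x,T)=\{x^U : U\subseteq T\}$ is a *subcube* of dimension $|T|$. Two instances are *adjacent*, or *neighbors*, if they differ in one feature. Logarithms are in base 2.

**Complexity-based interpretability.** For a query $Q$ and a class $\mathcal C$, let $Q(\mathcal C)$ be the restriction of $Q$ to models in $\mathcal C$. Following [3], $\mathcal C_1$ is *strictly more c-interpretable* than $\mathcal C_2$ for $Q$ when $Q(\mathcal C_1)$ belongs to some complexity class and $Q(\mathcal C_2)$ is hard for a strictly larger one. Such comparisons take the usual separations, such as $\mathrm{PTIME}\ne\mathrm{NP}$, for granted.

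**Compilation with error.** An MLP is a multilayer perceptron with rational weights, ReLU hidden units and a threshold output.

**Definition 1.** An *$\varepsilon$-compiler* into $\mathcal C$ is a randomized polynomial-time algorithm that maps each MLP $\mathcal M$ with $n$ features to a model $\mathcal M'\in\mathcal C$ on the same features so that, whenever $n$ is large enough,
$$\Pr[\mathcal M'(x)\neq\mathcal M(x)]\le\varepsilon(n).$$
The probability is over the coins of the algorithm and a uniform $x$. The compiler is *pointwise* if the inequality holds for each fixed $x$. A query $Q$ is *tractable at error $\varepsilon$* if there is an $\varepsilon$-compiler into some class $\mathcal C$ with $Q(\mathcal C)\in\mathrm{PTIME}$.

Only the compilation is approximate. Queries about $\mathcal M'$ must be answered exactly on all instances, including those whose prediction was changed. A pointwise compiler has expected error at most $\varepsilon$ under every data distribution, without knowing that distribution. Our compilers are pointwise, while our lower bounds apply to all compilers.

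**Complexity assumption.** The *Clique hypothesis* states that there is no constant $e$ such that, for every fixed $k$, cliques of size $k$ in $N$-vertex graphs can be detected in randomized time $O(N^e)$ with bounded error. It is a randomized form of $\mathrm{FPT}\ne\mathrm W[1]$, and follows from the randomized Exponential Time Hypothesis [8].

## 3 Queries and main results

### 3.1 Specific queries

Call a set $T$ of features *free at $x$* for $\mathcal M$ if $\mathcal M$ is constant on $\mathrm{cube}(x,T)$. A *sufficient reason* for $x$ is the restriction of $x$ to the complement of a free set. Minimum sufficient reasons thus correspond to maximum free sets, and the queries of [3] read as follows.

| Problem | Input | Output |
|---|---|---|
| MinimumChangeRequired (MCR) | $\mathcal M,x,k$ | Can flipping at most $k$ features change $\mathcal M(x)$? |
| CheckSufficientReason (CSR) | $\mathcal M,x,T$ | Is $T$ free at $x$? |
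| MinimumSufficientReason (MSR) | $\mathcal M,x,k$ | Is some set of at least $n-k$ features free at $x$? |
| CountCompletions (CC) | $\mathcal M,x,T$ | The number of positive instances in $\mathrm{cube}(x,T)$ |

For MLPs these problems are complete for NP, coNP, $\Sigma_2^p$ and #P, respectively. For perceptrons the first three are in PTIME and CC is #P-complete. For decision trees MSR is NP-complete [3, Propositions 5–8].

### 3.2 Main interpretability theorems

**Theorem 2.** *There is a class $\mathcal C^*$ of MLPs, with a pointwise $O(\log n/n)$-compiler into it, over which MCR, CSR and MSR are in PTIME.*

Since $\mathrm{CC}(\mathcal C^*)$ is in #P, none of the four queries makes perceptrons strictly more c-interpretable than $\mathcal C^*$. For MSR, the class $\mathcal C^*$ is strictly more c-interpretable than decision trees. The next theorem shows that the error has the right order.

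**Theorem 3.** *Under the Clique hypothesis, MSR is not tractable at error $\frac{\log n}{100\,n}$.*

The other two decision queries have a lower price.

**Theorem 4.** *MCR and CSR are tractable at error $n^{-c}$ for every constant $c$. Under the Clique hypothesis, neither is tractable at any error $n^{-\omega(1)}$.*

## 4 The price of explainability queries

| | $\varepsilon=n^{-\omega(1)}$ | $n^{-O(1)}\le\varepsilon\le\frac{\log n}{100n}$ | $\varepsilon\ge\kappa\frac{\log n}{n}$ |
|---|---|---|---|
| MCR | intractable | PTIME | PTIME |
| CSR | intractable | PTIME | PTIME |
| MSR | intractable | intractable | PTIME |

*Table 1: Tractability at error $\varepsilon$. Here $\kappa$ is an absolute constant, and the negative entries assume the Clique hypothesis.*

### 4.1 The price of MinimumChangeRequired and CheckSufficientReason

The following two propositions give Theorem 4.

**Proposition 5.** *For every integer $c\ge1$ there is a pointwise $n^{-c}$-compiler into a class of MLPs over which MCR and CSR are in PTIME.*

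*Proof sketch.* A construction of Ellis, Ivan and Leader [11] yields a set of density $n^{-c}/2$ with two adjacent points in every subcube of some dimension $O(\log n)$. Overwriting the network by parity on this set makes all free sets small enough to check exhaustively. Overwriting it also on a product of Hamming codes bounds all minimum changes by a constant. ∎

**Proposition 6.** *Under the Clique hypothesis, if there is an $n^{-\omega(1)}$-compiler into $\mathcal C$, then neither $\mathrm{MCR}(\mathcal C)$ nor $\mathrm{CSR}(\mathcal C)$ is in PTIME.*

*Proof sketch.* We place all candidate $k$-cliques among $n^{O(k)}$ points around every instance. Around a random instance, the compiler is unlikely to change any of them. ∎

### 4.2 The price of MinimumSufficientReason

After the construction of Proposition 5, there are still $n^{O(\log n)}$ candidates for a maximum free set. Theorem 2 needs a different construction.

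**Proposition 7.** *There is a pointwise $O(\log n/n)$-compiler into a class of MLPs with the following property. For every model in the class and every instance $x$, some single flip changes the prediction, and one can compute in polynomial time a set of $O(\log n)$ features that contains a maximum free set at $x$. Consequently MCR, CSR and MSR are in PTIME over this class.*

*Proof sketch.* Take a random matrix over a field of size $q=\Theta(n/\log n)$, with a column for each feature. Call $z$ singular if the square matrix formed by the first $|z|$ rows and the columns in $z$ is singular. This has probability $O(1/q)$.

For a nonsingular $u$, deleting the last row leaves a matrix with a one-dimensional kernel. Its generator typically has $\Theta(n/q)=\Theta(\log n)$ zero entries, and removing *any* nonempty set of these positions from $u$ gives a singular set. So a typical instance is the corner of a subcube of logarithmic dimension whose other points all lie in one sparse set.

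We run this construction on constantly many blocks of features, and label the sparse set so that the planted subcubes are constant. A parity term forces every competing subcube to use only directions that lead into the sparse set, and there are $O(\log n)$ of those. The overwritten instances receive their own maximum free sets from three small reserves of features. ∎

The matching lower bound gives Theorem 3.

**Proposition 8.** *Under the Clique hypothesis, if there is a $\frac{\log n}{100n}$-compiler into $\mathcal C$, then $\mathrm{MSR}(\mathcal C)$ is not in PTIME.*

*Proof sketch.* We use a quadratic polynomial over $\mathbb F_2$ whose free sets, at every instance, correspond to the independent sets of a given graph. At a random instance the compiler is unlikely to damage a free set of size $\frac13\log n$. It can enlarge free sets only by changing neighbors of the instance, and it changes at most $\frac1{100}\log n$ of these on average. Thus MSR still approximates the independence number. ∎

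## 5 Results for compilers of unbounded running time

One might hope that better approximations exist and are merely hard to find. For polynomial-size approximations, this would have a surprising consequence.

**Proposition 9.** *Let $\mathcal C$ be a class over which a minimum sufficient reason can be computed in polynomial time, and let $\varepsilon(n)=o(\log n/n)$. Suppose that every MLP differs on at most an $\varepsilon(n)$ fraction of instances from some model in $\mathcal C$ of polynomially larger size. Then polynomial-size circuits find an independent set of size $(2-o(1))\log N$ in the random graph $G(N,1/2)$, with probability $1-o(1)$.*

Reaching even $(1+\delta)\log N$ efficiently, for a constant $\delta>0$, is a problem of Karp [13] and is widely conjectured to be impossible.

## 6 Discussion and concluding remarks

**Related work.** Our queries and the notion of c-interpretability come from [3]. Later results strengthen the intractability of explaining a *given* network. For example, Bassan, Eliav and Gur [4] prove that minimum sufficient reasons are hard to approximate, and respond by training networks to output concise reasons. Another response is to weaken the explanation to a probabilistic one [5, 16]. We keep explanations exact and optimal, and change the model.

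The closest line of work is approximate knowledge compilation, where the target language is fixed. Chubarian and Turán [9] approximate certain Bayesian network classifiers by ordered decision diagrams. For general functions there are exponential lower bounds on approximation by decision diagrams [7] and by d-DNNF circuits [10]. Theorem 2 shows that this obstacle disappears when one asks only for tractable MCR, CSR and MSR. Theorem 3 is conditional, but covers all target languages at once. We know of no earlier bounds on the error needed to make these queries tractable for arbitrary networks.

Changing a model on rarely seen inputs is a known way to manipulate attribution methods [1, 15]. The backdoors of Goldwasser, Kim, Vaikuntanathan and Zamir [12] place a point with a chosen label near every input, as our use of Hamming codes does.

Lemma 10 is a variant of the theorem of Ellis, Ivan and Leader [11] that all $d$-dimensional subcubes can be met by a set of density $2^{-\Omega(d)}$. Their idea of using linearly dependent sets, over both small and large fields, also inspired Lemma 12. There we use such sets to *contain* punctured subcubes. The constant in Proposition 8 relies on Lin's inapproximability theorem for Clique [14].

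**Limitations.** Our results are asymptotic, and we have not optimized constants. The exponent of the algorithm in Proposition 7 is of order $10^4$. The lower bounds are conditional, as they must be, since all three decision queries are tractable without error if $\mathrm{PTIME}=\mathrm{NP}$. We make no claim about the price of CC.

The explanations of a model in $\mathcal C^*$ are correct and optimal, but uninformative. Every minimum change has size one. The minimum sufficient reason that we return omits only features from a short list, which depends on the compiler's coins and the instance, and not on the network. The authors of [3] do not present c-interpretability as a definitive notion, and Theorem 2 identifies a concrete requirement for a refinement: it should distinguish $\mathcal C^*$ from perceptrons. Queries that average over many instances, such as probabilistic sufficient reasons, are natural candidates.

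## 7 Broader impact

A rule that only demands efficiently computable exact explanations can, in principle, be met without making a model any more transparent. Our constructions are not practical, but those who draft such rules should be aware of the possibility.

# Appendix

Appendix A provides two tools for the upper bounds. Appendices B to F prove Propositions 5 to 9, in that order. Throughout, $n$ is sufficiently large and $\ell=\lceil\log n\rceil$. For a matrix $V$, we write $V[h,z]$ for the submatrix formed by the first $h$ rows and the columns in the set $z$.

## Appendix A. Hitting subcubes and overwriting networks

The first tool adapts [11]. The use of a Plotkin-type averaging argument is credited there to Alon.

**Lemma 10.** *Let $m,t\ge1$ and $V\in\mathbb F_2^{(m+t)\times m}$. Let $B$ be the set of $z\subseteq[m]$ such that the columns of $V[|z|+t,z]$ are linearly dependent.*

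1. *If $V$ is uniform, then $\Pr[z\in B]\le2^{-t}$ for every $z$.*
2. *For every $V$, every subcube of dimension $3t+7$ contains two adjacent points of $B$.*

*Proof.* Each of the $2^{|z|}-1$ nonzero combinations of the columns vanishes with probability $2^{-|z|-t}$. This proves (1).

For (2), write the subcube as $\{A\cup U:U\subseteq T\}$, with $A\cap T=\varnothing$ and $|T|=3t+7$. Let $h=|A|+3t+5$. The matrix $V[h,A\cup T]$ has $h+2$ columns, so its kernel contains independent vectors $\lambda,\lambda'$. Each coordinate is nonzero in at most two of $\lambda,\lambda',\lambda+\lambda'$. Hence one of these three nonzero vectors has at most $\lfloor 2(3t+7)/3\rfloor=2t+4$ nonzero coordinates in $T$.

Choose $U\subseteq T$ of size $2t+4$ containing those coordinates, and choose $i\in T\setminus U$. Both $z=A\cup U$ and $z'=z\cup\{i\}$ contain the support of that kernel vector. Since $|z|+t<|z'|+t=h$, both belong to $B$. ∎

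An *overwrite* consists of a random seed, samplable in time $\mathrm{poly}(n)$, which determines a set $O\subseteq\{0,1\}^n$ and a Boolean label for each point of $O$. Membership in $O$ and the labels must be computable in polynomial time from the seed. Applying the overwrite to a function $f$ gives the function $g$ that follows the labels on $O$ and equals $f$ elsewhere. Its *density* is $\Pr[z\in O]$, for a random seed and an independent uniform $z$.

**Lemma 11.** *Consider an overwrite of density at most $\varepsilon(n)$. Suppose that, for every seed and every $f$, certain queries among MCR, CSR and MSR can be answered for $g$ in time $\mathrm{poly}(n)$, given the seed and an oracle for $f$. Then there is a pointwise $\varepsilon$-compiler into a class of MLPs over which these queries are in PTIME.*

*Proof.* Given $\mathcal M$, draw a seed and a uniform $\sigma\in\{0,1\}^n$. Apply the overwrite to $f(z)=\mathcal M(z\oplus\sigma)$, and put $\mathcal M'(x)=g(x\oplus\sigma)$. For fixed $x$, the point $x\oplus\sigma$ is uniform and independent of the seed. Thus $\mathcal M'(x)\ne\mathcal M(x)$ with probability at most $\varepsilon(n)$.

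The value $\mathcal M'(x)$ is computable in polynomial time from $\mathcal M$, $\sigma$, the seed and $x$. We can therefore construct in polynomial time a Boolean circuit for $\mathcal M'$ [2, Chapter 6], and then an equivalent MLP [3, Appendix A]. We record $\mathcal M$, $\sigma$ and the seed in the biases of extra neurons whose outgoing weights are zero.

The target class consists of all possible outputs. To answer a query at $x$, read off the recorded data and answer it for $g$ at $x\oplus\sigma$. For the finitely many $n$ too small for the overwrite, output $\mathcal M$ itself and use exhaustive search. ∎

## Appendix B. Proof of Proposition 5

A *Hamming block of order $s$* is a set of $2^s-1$ features indexed by the nonzero vectors of $\mathbb F_2^s$. Its *syndrome* is the sum of the indices of the features set to one. The syndrome of a uniform assignment is uniform, and any syndrome can be reached from any assignment with at most one flip.

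Take the largest $s$ with $(c+1)(2^s-1)\le n-1$, and fix $c+1$ disjoint Hamming blocks of order $s$. Let $Y$ be the set of instances on which all their syndromes vanish. Its density is $2^{-s(c+1)}=O(n^{-c-1})$. Let $B$ be given by Lemma 10 with $m=n$, $t=c\ell+1$ and a uniform matrix. We overwrite $B\cup Y$, giving $z$ the label $|z|\bmod 2$. The density is at most $n^{-c}$ for large $n$.

By Lemma 10, every free set of $g$ has fewer than $3t+7=O(\log n)$ elements. So CSR is solved by rejecting larger sets, and evaluating $g$ on the whole subcube otherwise.

Every $x$ is within distance $c+1$ of some $y\in Y$. Flipping a feature of $y$ outside the blocks gives another point of $Y$, with the opposite label. So the minimum change at $x$ is at most $c+2$, and exhaustive search finds it. Lemma 11 completes the proof. ∎

## Appendix C. Proof of Proposition 6

Suppose that there is an $\varepsilon$-compiler into $\mathcal C$ with $\varepsilon=n^{-\omega(1)}$. Fix $k$, and let $G$ be a graph with $N$ vertices. Name them by distinct vectors of $\mathbb F_2^s$, where $s=\lceil\log N\rceil$. Use $k$ Hamming blocks of order $s$, so that $n=k(2^s-1)$. Let $f(x)=1$ exactly when the $k$ syndromes name distinct vertices forming a clique. Build an MLP for $f$, compile it into $g\in\mathcal C$, and draw a uniform $x$. If $f(x)=1$, accept.

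Let $T$ consist of the $ks$ features indexed by unit vectors. Both $\mathrm{cube}(x,T)$ and the Hamming ball of radius $k$ around $x$ realize every tuple of syndromes. Each has at most $(n+1)^k$ points, and $x^U$ is uniform for each fixed $U$. Hence $g=f$ on both sets with probability at least $1-2(n+1)^k\varepsilon(n)=1-o(1)$.

When this holds and $f(x)=0$, the following are equivalent:

- $G$ has a $k$-clique;
- $(g,x,k)$ is a positive instance of MCR;
- $T$ is not free at $x$ for $g$.

A polynomial-time algorithm for either query would thus detect $k$-cliques in randomized time $O(N^e)$, with $e$ independent of $k$. ∎

## Appendix D. Proof of Proposition 7

Put $m=\lfloor n/105\rfloor$ and $d=6\ell+7$. We first build a gadget on $m$ features, and then combine 104 copies of it.

### D.1 The gadget

**Lemma 12.** *One can sample in time $\mathrm{poly}(n)$ a seed that determines sets $S\subseteq K\subseteq\{0,1\}^m$ and a function $\rho:\{0,1\}^m\to\{0,1\}$, all computable in time $\mathrm{poly}(n)$ from the seed, such that the following hold for every seed.*

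- **(G1)** *If $z\notin S$, then $\rho(z)=|z|\bmod2$.*
- **(G2)** *Every subcube of dimension $d$ contains two adjacent points of $K\setminus S$.*
- **(G3)** *Every $u\notin K$ has at most $96\ell$ neighbors in $S$.*
- **(G4)** *Every $u\notin K$ has a set $P(u)$ of $\ell$ features such that $u^U\in S$ and $\rho(u^U)=\rho(u)$ for all nonempty $U\subseteq P(u)$.*

*Moreover, $\Pr[u\in K]=O(\ell/n)$ for a random seed and an independent uniform $u$.*

*Proof.* Choose a prime $q$ with $m/(48\ell)\le q\le m/(24\ell)$. The seed consists of a uniform $W\in\mathbb F_q^{m\times m}$ and an independent uniform matrix defining the set $B$ of Lemma 10, with $t=2\ell$.

Let $\mu(z)$ be the least $h\in\{0,\dots,m\}$ for which the columns of $W[h,z]$ are independent, or $m+1$ if there is none. Always $\mu(z)\ge|z|$. Call $z$ *singular* if $\mu(z)>|z|$, that is, if the square matrix $W[|z|,z]$ is singular. Let $S$ be the set of singular points outside $B$. Define $\rho(z)=\mu(z)\bmod 2$ on $S$, and by (G1) elsewhere.

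Put $Z(u)=\{i\in u: u\setminus\{i\}\text{ is singular}\}$. Call $u$ *good* if

- (i) $u$ is not singular;
- (ii) $|Z(u)|\ge\ell$;
- (iii) $u$ has at most $96\ell$ singular neighbors;
- (iv) $\mathrm{cube}(u,P(u))$ is disjoint from $B$, where $P(u)$ consists of the $\ell$ smallest elements of $Z(u)$.

Let $K$ be the set of points that are not good. All these conditions can be tested by Gaussian elimination on polynomially many matrices. By (i) we have $S\subseteq K$, and by (iv) we have $B\subseteq K\setminus S$. So Lemma 10 gives (G2), and (iii) gives (G3).

To prove (G4), let $u$ be nonsingular with $h=|u|\ge1$. The kernel of $W[h-1,u]$ is spanned by the last column $\lambda$ of $W[h,u]^{-1}$. The set $u\setminus\{i\}$ is singular exactly when some nonzero vector of this kernel vanishes at $i$. Therefore
$$Z(u)=\{i\in u:\lambda_i=0\}.\tag{1}$$
Let $U\subseteq Z(u)$ be nonempty. The columns of $W[h-1,u\setminus U]$ are dependent, as $\lambda$ shows. The columns of $W[h,u\setminus U]$ are independent, because those of $W[h,u]$ are. Hence $\mu(u\setminus U)=h>|u\setminus U|$. If $u$ is good and $U\subseteq P(u)$, then (iv) gives $u^U=u\setminus U\in S$, and $\rho(u^U)=h\bmod 2=\rho(u)$.

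It remains to bound $\Pr[u\in K]$. Except with probability $e^{-\Omega(m)}$ we have $h=|u|\ge m/3$. Fix such a $u$. Exposing its columns one at a time shows that (i) fails with probability at most $\sum_{j\ge1}q^{-j}=O(\ell/n)$.

Condition on (i). Then $W[h,u]$ is a uniform invertible matrix, so $\lambda$ is a uniform nonzero vector. For $j\notin u$, the set $u\cup\{j\}$ is singular exactly when $W[h+1,\{j\}]$ lies in the $h$-dimensional column space of $W[h+1,u]$. Given the columns in $u$, these events are independent, each with probability $1/q$.

Together with (1), this shows that the indicators of singularity of the $m$ neighbors of $u$ are distributed as independent Bernoulli variables of mean $1/q$, conditioned on the $h$ variables indexed by $u$ not all being one. That event has probability at least $1/2$. Since $h/q\ge8\ell$ and $m/q\le48\ell$, Chernoff bounds show that (ii) fails with probability at most $2e^{-\ell}$, and (iii) with probability at most $2e^{-16\ell}$.

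Finally, $P(u)$ is determined by $u$ and $W$, which are independent of $B$. So (iv) fails with probability at most $2^\ell\cdot2^{-2\ell}\le1/n$. The sum of these bounds is $O(\ell/n)$. ∎

### D.2 The overwrite

Fix 104 disjoint *blocks* of $m$ features. Give each block a *type* $\beta=(\beta_0,\beta_1,\beta_2)\in\{0,1\}^3$, with 13 blocks of each type. At least $n/105$ features lie outside the blocks. Among them fix disjoint *reserves* $R_0,R_1,R_2$, each of size $105d$. Write an instance as $x=(u_1,\dots,u_{104},v)$, where $u_j$ is the assignment to block $j$ and $v$ is the assignment to all other features.

Draw one gadget $(S,K,\rho)$ from Lemma 12. Draw also a set $B'\subseteq\{0,1\}^n$ from Lemma 10, with $t=2\ell$. Call $x$ *marked* if $u_j\in K$ for some $j$. Let $J(x)=\{j:u_j\in S\}$, and define the *index* of $x$ by
$$\iota(x)=\sum_{j\in J(x)}\bigl(1+(|u_j|\bmod2)\bigr)\bmod 3.$$
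Let $\beta(x)$ be the type of the first block in $J(x)$, or $(0,0,0)$ if $J(x)$ is empty. Let $\gamma_s(v)$ be the parity of the entries of $v$ outside $R_s$. With sums taken modulo 2, put
$$
g(x)=\begin{cases}
\sum_{j}\rho(u_j)+\gamma_{\iota(x)}(v)+\beta(x)_{\iota(x)} & \text{if $x$ is marked},\\
|x| & \text{if $x$ is unmarked and } x\in B',\\
f(x) & \text{otherwise.}
\end{cases}
$$
This is an overwrite of density at most $104\cdot O(\ell/n)+2^{-2\ell}=O(\log n/n)$.

Everything below holds for every seed and every $f$, and free sets refer to $g$. For a set $T$ of features, $T_j$ is its part in block $j$, and $T_0$ is its part outside all blocks. Note that if $T$ is free at $x$, then each subset of $T$ is free at each point of $\mathrm{cube}(x,T)$.

**Claim 13.**

- **(a)** *Let $x,x'$ be marked, differ in a single feature of block $j$, and satisfy $g(x)=g(x')$. Then $u_j\in S$ or $u'_j\in S$, and $\iota(x)\ne\iota(x')$.*
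- **(b)** *If $x$ is marked, a set of features outside the blocks is free at $x$ exactly when it is contained in $R_{\iota(x)}$.*
- **(c)** *If $T$ is free at $x$ and $\mathrm{cube}(x,T)$ has no marked point, then $|T|<d$.*
- **(d)** *If $T$ is free at $x$, then $|T_j|<d$ for every block $j$.*

*Proof.* (a) If neither $u_j$ nor $u'_j$ is in $S$, then $J$, $\iota$ and $\beta$ agree at $x$ and $x'$, while $\rho(u_j)\ne\rho(u_j')$ by (G1). This contradicts $g(x)=g(x')$. Next, a block contributes $0$ to the index if it is outside $S$, $1$ if it is in $S$ with even weight, and $2$ if it is in $S$ with odd weight. As $u_j$ and $u'_j$ have different parities and are not both outside $S$, their contributions differ.

(b) Changing $v$ leaves the instance marked and affects only the term $\gamma_{\iota(x)}(v)$.

(c) Otherwise the subcube contains two adjacent unmarked points of $B'$, and $g$ differs on them.

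(d) Otherwise, by (G2), $\mathrm{cube}(x,T_j)$ contains two adjacent points whose $j$-th blocks are both in $K\setminus S$. This contradicts (a). ∎

### D.3 Maximum free sets

**Claim 14.** *If $x$ is marked, then $R_{\iota(x)}$ is a maximum free set at $x$.*

*Proof.* It is free by Claim 13(b). Let $T$ be any free set at $x$. Then $T_0\subseteq R_{\iota(x)}$, so we may assume that $T$ contains a feature $i$ of some block. The set $T_0$ is free at $y=x^{\{i\}}$.

If $y$ is marked, then $\iota(y)\ne\iota(x)$ by (a), and so $T_0\subseteq R_{\iota(x)}\cap R_{\iota(y)}=\varnothing$. If $y$ is unmarked, then so is all of $\mathrm{cube}(y,T_0)$, and $|T_0|<d$ by (c). In both cases (d) gives $|T|<105d=|R_{\iota(x)}|$. ∎

**Claim 15.** *If $x$ is unmarked and $b\in\{0,1\}$, there is a set $P_b$ of $13\ell$ features such that $g(x^U)=b$ for every nonempty $U\subseteq P_b$.*

*Proof.* Consider the type $\beta$ given by $\beta_s=b+\sum_j\rho(u_j)+\gamma_s(v)\bmod 2$, for $s=0,1,2$. Let $P_b$ be the union of the sets $P(u_j)$ over the 13 blocks of this type.

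Let $y=x^U$ with $\varnothing\ne U\subseteq P_b$. By (G4), and because $x$ is unmarked, $J(y)$ is exactly the set of blocks met by $U$. So $y$ is marked and $\beta(y)=\beta$. Again by (G4), the values of $\rho$ are the same as at $x$, and $v$ is unchanged. Thus $g(y)=b$, whatever the value of $\iota(y)$. ∎

For unmarked $x$, let $\Gamma(x)$ be the set of block features whose flip moves their block into $S$. By (G3), $|\Gamma(x)|\le104\cdot96\ell$.

**Claim 16.** *If $x$ is unmarked, every maximum free set at $x$ is contained in $\Gamma(x)$.*

*Proof.* Let $T$ be a maximum free set. Claim 15, with $b=g(x)$, gives $|T|\ge13\ell$. Call block $j$ *active* if $\mathrm{cube}(u_j,T_j)$ meets $K$. Since $u_j\notin K$, an active block has $T_j\neq\varnothing$. We first show:

$(\star)$ If $j$ is active and $j'\ne j$ is another block, then $T_{j'}\subseteq\Gamma(x)$.

Indeed, choose $y\in\mathrm{cube}(x,T_j)$ whose $j$-th block is in $K$, and let $i\in T_{j'}$. The points $y$ and $y^{\{i\}}$ are marked and have the same value. As $u_{j'}\notin S$, Claim 13(a) gives $u_{j'}^{\{i\}}\in S$. This proves $(\star)$, and also shows that $j'$ is active whenever $T_{j'}\neq\varnothing$.

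If no block is active, then $|T|<d$ by Claim 13(c). If only block $j$ is active, then $T=T_j\cup T_0$. The subcube $\mathrm{cube}(x,T_0)$ has no marked point, so (c) and (d) give $|T|\le2d-2=12\ell+12$. Both cases contradict $|T|\ge13\ell$ for large $n$.

So at least two blocks are active, and $(\star)$ gives $T\setminus T_0\subseteq\Gamma(x)$. Choose $i,i'\in T$ from two different blocks. The points $x^{\{i\}}$ and $x^{\{i,i'\}}$ are marked, and have different indices by (a). The set $T_0$ is free at both, so it is empty by (b). ∎

*Proof of Proposition 7.* By Claims 14 and 16, a maximum free set at $x$ lies in $R_{\iota(x)}$ if $x$ is marked, and in $\Gamma(x)$ otherwise. These sets have $O(\log n)$ elements and are computable in polynomial time. Testing all their subsets takes $2^{O(\log n)}$ evaluations of $g$ and finds a maximum free set, which solves MSR.

For CSR, reject $T$ if it is larger than a maximum free set. Otherwise $|T|=O(\log n)$, and we evaluate $g$ on all of $\mathrm{cube}(x,T)$.

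For MCR, one flip always changes the value. At a marked $x$, flip a feature of a reserve other than $R_{\iota(x)}$. At an unmarked $x$, flip a feature of the set $P_{1-g(x)}$ from Claim 15. The compiler of Lemma 11 only translates the inputs of $g$, so it preserves all these properties. ∎

## Appendix E. Proof of Proposition 8

Let $H$ be a graph. Give each vertex $i$ two features $a_i,b_i$. Let $A\subseteq[n]$ be the set of all these features, and let $A_I$ be the set of features of the vertices in $I$. Define, over $\mathbb F_2$,
$$f_H(x)=\sum_{ij\in E(H)}(x_{a_i}+x_{b_i})(x_{a_j}+x_{b_j})+\sum_{i\in V(H)}x_{b_i}+\sum_{p\notin A}x_p .$$

**Lemma 17.** *Let $g$ be any Boolean function on $\{0,1\}^n$ and $x$ any instance.*

1. *If $I$ is independent in $H$ and $g=f_H$ on $\mathrm{cube}(x,A_I)$, then $g$ has a free set of size $|I|$ at $x$.*
2. *Suppose that $g(x^U)=f_H(x^U)$ for all $U\subseteq A$ with $|U|\le2$, and let $T$ be free at $x$ for $g$. Then the features of $T\cap A$ belong to distinct, pairwise nonadjacent vertices. Moreover, $g(x^{\{p\}})\ne f_H(x^{\{p\}})$ for all $p\in T\setminus A$.*

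*Proof.* Flipping $a_i$ and flipping $b_i$ have the same effect on the quadratic part, and different effects on the linear part. So exactly one of the two flips preserves $f_H(x)$. Call that feature *neutral*.

If $I$ is independent, then $f_H$ is affine on $\mathrm{cube}(x,A_I)$. The neutral features of $I$ therefore form a free set, proving (1).

In (2), all features of $T\cap A$ are neutral, so they belong to distinct vertices. If $p,p'$ belong to adjacent vertices, then the four values of $f_H$ on $\mathrm{cube}(x,\{p,p'\})$ sum to $1$, so $T$ cannot contain both. Finally, for $p\in T\setminus A$ we have $g(x^{\{p\}})=g(x)=f_H(x)\ne f_H(x^{\{p\}})$. ∎

Write $\alpha(G)$ for the independence number of $G$. We use the following form of Lin's theorem [14], obtained by taking the gap to be 2 and complementing the output graph. There are a computable function $F$ and an algorithm that maps $(G_0,k_0)$, in time $F(k_0)|G_0|^{O(1)}$, to a pair $(G,k)$ with $k\le F(k_0)$, such that $\alpha(G)\ge k$ if $G_0$ has a $k_0$-clique and $\alpha(G)\le k/2$ otherwise.

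*Proof of Proposition 8.* Let $\varepsilon=\frac{\log n}{100n}$, and suppose that $\mathrm{MSR}(\mathcal C)\in\mathrm{PTIME}$. By Lin's theorem, to contradict the Clique hypothesis it suffices to distinguish $\alpha(G)\ge k$ from $\alpha(G)\le k/2$, for each fixed $k$ and all large $N=|V(G)|$, in randomized time $O(N^e)$ with $e$ independent of $k$.

Put $n=N^3$, $s=\lfloor(\log n)/(3k)\rfloor$ and $D=ks$. Then $D\le\frac13\log n$ and $D=(\frac13-o(1))\log n$. Form $H$ by replacing each vertex of $G$ with $s$ pairwise nonadjacent copies, and joining all copies of adjacent vertices. Thus $\alpha(H)=s\,\alpha(G)$ and $|A|=2sN\le n$.

Build an MLP for $f_H$, compile it into $g\in\mathcal C$, and draw a uniform $x$. Accept if $g$ has a free set of size at least $D$ at $x$. This is one MSR query, and the exponent of the running time does not depend on $k$. Call a point *altered* if $g$ and $f_H$ differ on it. For each fixed $U$, the point $x^U$ is altered with probability at most $\varepsilon$.

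Suppose that $\alpha(G)\ge k$, and fix an independent set $I$ of $H$ of size $D$. The subcube $\mathrm{cube}(x,A_I)$ has $4^D\le n^{2/3}$ points. With probability at least $1-n^{2/3}\varepsilon=1-o(1)$ none is altered, and we accept by Lemma 17(1).

Suppose that $\alpha(G)\le k/2$. The hypothesis of Lemma 17(2) fails with probability $O(|A|^2\varepsilon)=o(1)$. The expected number of altered neighbors of $x$ is at most $\frac1{100}\log n$. By Markov's inequality, this number is at most $\frac1{10}\log n$ with probability at least $9/10$. When both events hold, every free set $T$ satisfies
$$|T|\le\alpha(H)+\tfrac1{10}\log n\le \tfrac D2+\tfrac1{10}\log n<D.$$
So we reject with probability at least $9/10-o(1)$. ∎

## Appendix F. Proof of Proposition 9

As we can no longer compile one network for each graph, we encode the graph in the instance. Take $N$ vertices, with their set $A$ of $2N$ features. For each pair of vertices add a group of $w=2N^6+1$ further features, so that $n=\Theta(N^8)$. Let $G(x)$ be the graph whose edges are the pairs whose group has a majority of ones, and define
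$$f(x)=f_{G(x)}(x).$$
This function has an MLP of size $\mathrm{poly}(N)$. By assumption, some $g\in\mathcal C$ of size $\mathrm{poly}(N)$ differs from $f$ on at most an $\varepsilon=\varepsilon(n)$ fraction of the points. Call these points altered.

Given $G\sim G(N,1/2)$, draw all features uniformly, and then complement each group whose majority disagrees with $G$. The resulting $x$ is uniform and satisfies $G(x)=G$. Compute a maximum free set $T$ of $g$ at $x$, and output the vertices that have a feature in $T$.

For the analysis, choose as a function of $G$ alone an independent set $I$ of size $\min(\alpha(G),\lfloor2\log N\rfloor)$. Each of the following events has probability $1-o(1)$.

1. *We have $|I|=(2-o(1))\log N$.* This is the classical estimate of the independence number of $G(N,1/2)$ [6].
2. *No single flip changes $G(x)$.* A given group is one flip away from changing its majority with probability $O(w^{-1/2})=O(N^{-3})$, and there are fewer than $N^2$ groups.
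3. *No point $x^U$ is altered, where $U\subseteq A_I$, or $U\subseteq A$ and $|U|\le2$.* Condition on the features outside $A$. This fixes the list of $O(N^4)$ sets $U$, and each $x^U$ has the same conditional distribution as $x$. Averaging, the expected number of altered points on the list is $O(N^4\varepsilon)=o(1)$.
4. *Only $o(\log N)$ neighbors of $x$ are altered.* Their expected number is at most $n\varepsilon=o(\log N)$, so this follows from Markov's inequality.

Assume that all four hold. The functions $f$ and $f_G$ agree on $\mathrm{cube}(x,A)$ and, by event 2, on every neighbor of $x$. By event 3, both parts of Lemma 17 apply with $H=G$. The first gives $|T|\ge|I|$. The second shows that the output is an independent set of size $|T\cap A|$, and that each feature of $T\setminus A$ leads to an altered neighbor. By events 1 and 4, the output has size at least $(2-o(1))\log N$.

Hard-wiring $g$ and a best choice of the random bits gives the required circuits. ∎
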